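\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oU}{\overline{U}}
\newcommand{\ok}{\overline{k}}
\newcommand{\ve}{\varepsilon}
\newcommand{\us}{u_{(n)}^*}
\newcommand{\lmin}{\lambda_A^{\min}}
\newcommand{\lmax}{\lambda_A^{\max}}
\newcommand{\diam}{\textup{diam}}
\newcommand{\supp}{\textup{supp}}
\newcommand{\proj}{\textup{proj}}
\newcommand{\V}{\textup{V}}
\newcommand{\xref}{x^{\textup{ref}}}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for mean-field consensus-based\\ model predictive control with additive linear control}
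\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Borghi and Herty showed that mean-field consensus-based optimization solves all sub-problems of a model predictive control scheme to a prescribed accuracy, with one choice of parameters. Their setting is additive linear control, a one-step horizon, box constraints, a bounded state space, constant Gaussian noise and an initial law of full support. We give a short proof under the same assumptions. A single application of Jensen's inequality bounds the error of the consensus point without reference to the spread of the agents. This removes both the tail estimate and the coupled induction of the original argument, and lowers the threshold on the inverse temperature. The accompanying bound on the spread, as stated in the arXiv version of their paper, lacks a dimensional factor. We prove it with this factor, show by example that it fails without one, and recover the stated constant for small step sizes.
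\end{abstract}

\end{frontmatter}

\section{Introduction}

In Consensus-Based Optimization (CBO) \cite{pinnau2017}, randomly perturbed agents drift towards an average of their positions, the consensus point, computed with Boltzmann--Gibbs weights at inverse temperature $\alpha$. A convergence proof has to show that this point is close to the minimizer when $\alpha$ is large. The usual tool is the quantitative Laplace principle of Fornasier, Klock and Riedl \cite{fornasier2024}. It splits the weighted average into the contributions of a ball and of its complement, and bounds the latter through the mean distance of the agents from the minimizer.

Model Predictive Control (MPC), see \cite{grune2017}, produces a new optimization problem at every sampling time. Borghi and Herty \cite{borghi2023} let a single CBO system track this sequence of problems. Their main result, \cite[Theorem 4.2]{borghi2023}, concerns the mean-field dynamics with constant noise and fully supported initial law, for additive linear control, a one-step horizon and a bounded state space. It provides a value of $\alpha$ and a number of iterations for which every applied control is within $\ve$ of the optimal one, and it bounds the mean distance of the agents from the optimal control. In their proof, the error of the consensus point and this mean distance are each estimated in terms of the other, and an induction closes the loop.

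We prove the theorem without such a loop. If the objective grows quadratically away from its minimizer, the Gibbs weight cancels a Gaussian exponential moment. Jensen's inequality then bounds the error of the consensus point by the normalizing constant alone (Proposition \ref{prop:jensen}). The bound applies to each iterate separately, and the estimate on the mean distance follows afterwards by summing a geometric series. The threshold on $\alpha$ comes out smaller than that of \cite{borghi2023} by a factor of at least $14$.

One constant in the statement has to be corrected. In dimension $d$, the noise term in the bound on the mean distance carries the expected norm of a standard Gaussian vector, a factor of order $\sqrt d$ that is dropped in \cite{borghi2023}. Without it the bound is false for large $d$. The assertion on the applied control is not affected. Here and below, statements and numbering of \cite{borghi2023} are those of the arXiv version.

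The inequality we use is a variant of the classical fact that the mean energy of a Gibbs measure is at most its free energy relative to the reference probability measure. Arguments of this kind are standard in PAC-Bayesian learning theory, see \cite{alquier2024}, and we claim only its use to shorten the present proof. In CBO, the free energy already serves in \cite{carrillo2018} to estimate the objective at the limit point, and bounding it by the mass near the minimizer is part of \cite{fornasier2024}. The Gaussian lower bound on that mass and the one-step contraction of the agents are ideas of \cite{borghi2023}, which we keep and prove again. Refined Laplace principles have since been developed for CBO with non-vanishing noise \cite{fornasier2026}, for finitely many agents \cite{bellavia2026} and for path integral control \cite{fiedler2026}. These works study dynamics without projection, and we know of no other proof of the theorem considered here.

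Sections \ref{sec:problem} and \ref{sec:CBO} describe the control problem and the dynamics. The complete proof is in Section \ref{sec:analysis} and uses no result from the works above. Section \ref{sec:noise}, on which the proof does not depend, discusses the dimensional factor.

\section{Problem settings}
\label{sec:problem}

Controls range over a box $\cU=\{u\in\R^d : u_{\min}\le u\le u_{\max}\}$, where $u_{\min}<u_{\max}$ component-wise. The state evolves in $\cX\subseteq\R^m$ by $x_{(n+1)}=\Phi(x_{(n)},u_{(n)})$, with $\Phi:\cX\times\cU\to\cX$, and should track given values $\xref(t_n)\in\cX$.

\begin{assumption}\label{asm}
The transition map is $\Phi(x,u)=\Phi_s(x)+F_cu$ with $\Phi_s:\cX\to\cX$ and $F_c\in\R^{m\times d}$. The prediction horizon is one step: for a fixed $\nu>0$, sub-problem $n\in\N_0$ is
\begin{equation}\label{eq:mpc}
\min_{u\in\cU}\; L_n(u):=\big|\Phi_s(x_{(n)})+F_cu-\xref(t_{n+1})\big|^2+\nu|u|^2 .
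\end{equation}
\end{assumption}

Let $0<\lmin\le\lmax$ be the extreme eigenvalues of $A:=F_c^\top F_c+\nu I_d$. Let $\us$ be the unique solution of \eqref{eq:mpc} and set $p_n:=\nabla L_n(\us)$. As $L_n$ is quadratic,
\begin{equation}\label{eq:taylor}
g_n(u):=L_n(u)-L_n(\us)=\langle p_n,u-\us\rangle+\langle u-\us,A(u-\us)\rangle .
\end{equation}
The linear term is non-negative on $\cU$, because $\us$ minimizes $L_n$ over this convex set. Hence
\begin{equation}\label{eq:growth}
\lmin|u-\us|^2\;\le\; g_n(u)\;\le\; |p_n|\,|u-\us|+\lmax|u-\us|^2\qquad\text{for all } u\in\cU .
\end{equation}

\section{Mean-field Consensus-Based Optimization for MPC}
\label{sec:CBO}

For $\alpha>0$ and a probability measure $f\in\mathcal P(\cU)$, the consensus point and the mean distance from the optimal control are
\[
m^\alpha_{L_n}[f]:=\frac{\int u\,e^{-\alpha L_n(u)}f(du)}{\int e^{-\alpha L_n(u)}f(du)}\,,\qquad
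\V^*_{(n)}[f]:=\int|u-\us|\,f(du).
\]
Fix $\lambda,\sigma,\tau>0$ with $\lambda\tau<1$, and a number $\ok\ge1$ of iterations per sub-problem. We abbreviate $q:=1-\lambda\tau$ and $s:=\sigma\sqrt\tau$. Let $\oU_{(0,0)}$ be a random point of $\cU$, and let the vectors $\theta_{(n,k)}\sim\mathcal N(0,I_d)$ be independent of it and of each other. Writing $f_{(n,k)}$ for the law of $\oU_{(n,k)}$, the mean-field scheme of \cite{borghi2023} is
\begin{equation}\label{eq:CBO}
Y_{(n,k)}=q\,\oU_{(n,k)}+(1-q)\,m^\alpha_{L_n}[f_{(n,k)}],\qquad
\oU_{(n,k+1)}=\proj_\cU\big(Y_{(n,k)}+s\,\theta_{(n,k)}\big)
\end{equation}
for $0\le k<\ok$. The control $u_{(n)}:=m^\alpha_{L_n}[f_{(n,\ok)}]$ is then applied, and the next sub-problem starts from $\oU_{(n+1,0)}:=\oU_{(n,\ok)}$. States, controls and consensus points are deterministic.

Since $\cU$ is convex, it contains the consensus points and $Y_{(n,k)}$. The projection clips each coordinate to its interval, so
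\begin{equation}\label{eq:proj}
|\proj_\cU(w)-v|\le|w-v|\qquad\text{for all } w\in\R^d,\ v\in\cU .
\end{equation}

\section{Convergence analysis}
\label{sec:analysis}

\subsection{The consensus point of a single MPC sub-problem}

The main estimate holds for an arbitrary measure and contains none of its moments.

\begin{proposition}\label{prop:jensen}
Let Assumption \ref{asm} hold and let $\alpha,\gamma,\delta>0$. If $f\in\mathcal P(\cU)$ satisfies $f(\{g_n\le\gamma\})\ge\delta$, then
\[
\lmin\,\big|m^\alpha_{L_n}[f]-\us\big|^2\le\gamma+\frac1\alpha\log\frac1\delta\,.
\]
\end{proposition}

\begin{proof}
Let $Z:=\int e^{-\alpha g_n}\,df\ge\delta e^{-\alpha\gamma}$. The consensus point is the mean of the probability measure $Z^{-1}e^{-\alpha g_n}f$, and $u\mapsto\exp(\alpha\lmin|u-\us|^2)$ is convex. By Jensen's inequality and the lower bound in \eqref{eq:growth},
\[
\exp\Big(\alpha\lmin\big|m^\alpha_{L_n}[f]-\us\big|^2\Big)
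\le\frac1Z\int \exp\Big(\alpha\lmin|u-\us|^2-\alpha g_n(u)\Big)f(du)
\le\frac1Z\le\frac{e^{\alpha\gamma}}{\delta}\,.
\]
Taking logarithms gives the claim.
\end{proof}

\subsection{Uniform convergence along the MPC iteration}

The mass required by Proposition \ref{prop:jensen} is supplied by the noise. We denote by $B_r(v)$ the closed ball of radius $r$ around $v$, and by $|B_r|$ its volume.

\begin{lemma}\label{l:mass}
Let $\supp(f_{(0,0)})=\cU$ and $r>0$. There is $\delta_r>0$, depending only on $r$, $\cU$, $\sigma\sqrt\tau$ and $f_{(0,0)}$, such that
\begin{equation}\label{eq:mass}
f_{(n,k)}\big(B_r(\us)\big)\ge\delta_r\qquad\text{for all } n\in\N_0,\ 0\le k\le\ok .
\end{equation}
\end{lemma}

\begin{proof}
If $(n,k)\ne(0,0)$, then $\oU_{(n,k)}=\proj_\cU(Y+s\theta)$ with $Y\in\cU$ and $\theta\sim\mathcal N(0,I_d)$ independent of $Y$. Every point of $B_r(\us)$ is within $\diam(\cU)+r$ of $Y$. Using \eqref{eq:proj} and bounding the Gaussian density from below, conditionally on $Y$, we get
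\begin{equation}\label{eq:rho}
f_{(n,k)}\big(B_r(\us)\big)\ge\mathbb P\big(Y+s\theta\in B_r(\us)\big)\ge
\frac{|B_r|}{(2\pi s^2)^{d/2}}\exp\Big(-\frac{(\diam(\cU)+r)^2}{2s^2}\Big)=:\rho_r .
\end{equation}
For $(n,k)=(0,0)$, cover $\cU$ by finitely many balls of radius $r/2$ centered in $\cU$. Each has positive $f_{(0,0)}$-mass, and $B_r(u^*_{(0)})$ contains one of them.
\end{proof}

Given an accuracy $\ve>0$, we use a radius with
\begin{equation}\label{eq:R}
0<R_\ve\le\min\Big\{\frac{\ve^2\lmin}{8(\lmax+|p_n|)}\,,\,1\Big\}\qquad\text{for all } n\in\N_0 .
\end{equation}
For bounded $\cX$ such a radius exists and can be chosen independently of $\alpha$ and $\ok$, since differentiating \eqref{eq:mpc} gives $|p_n|\le2\lmax\max_{u\in\cU}|u|+2\|F_c\|\,\diam(\cX)$. Finally, let $c_d:=\E|\theta|\le\sqrt d$, where $\theta\sim\mathcal N(0,I_d)$.

\begin{theorem}\label{t:main}
Consider the scheme \eqref{eq:CBO} under Assumption \ref{asm}, with $\cX$ bounded and $\supp(f_{(0,0)})=\cU$. Fix $\ve>0$, any $R_\ve$ satisfying \eqref{eq:R}, and any $\delta_{R_\ve}>0$ satisfying \eqref{eq:mass} for $r=R_\ve$. If
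\begin{equation}\label{eq:param}
\alpha>\alpha_*:=\frac{8}{7\ve^2\lmin}\log\frac1{\delta_{R_\ve}}
\qquad\text{and}\qquad
\ok\ge\frac1{\lambda\tau}\log\frac{\diam(\cU)}{\ve}\,,
\end{equation}
then, for all $n\in\N_0$,
\begin{equation}\label{eq:main}
|u_{(n)}-\us|\le\ve\qquad\text{and}\qquad
\V^*_{(n)}[f_{(n,\ok)}]\le2\ve+c_d\,\frac{\sigma}{\lambda\sqrt\tau}\,.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:growth} and \eqref{eq:R}, we have $g_n\le(|p_n|+\lmax)R_\ve\le\lmin\ve^2/8$ on $\cU\cap B_{R_\ve}(\us)$. Proposition \ref{prop:jensen} with $\gamma=\lmin\ve^2/8$ and $\delta=\delta_{R_\ve}$ therefore yields
\begin{equation}\label{eq:allk}
\big|m^\alpha_{L_n}[f_{(n,k)}]-\us\big|^2\le\frac{\ve^2}8+\frac{7\ve^2}{8}=\ve^2\qquad\text{for all } n\in\N_0,\ 0\le k\le\ok .
\end{equation}
The case $k=\ok$ is the first claim. From \eqref{eq:CBO}, \eqref{eq:proj}, \eqref{eq:allk} and the triangle inequality,
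\[
\V^*_{(n)}[f_{(n,k+1)}]\le q\,\V^*_{(n)}[f_{(n,k)}]+(1-q)\ve+s\,c_d .
\]
As $\V^*_{(n)}[f_{(n,0)}]\le\diam(\cU)$, summing the geometric series gives
\[
\V^*_{(n)}[f_{(n,\ok)}]\le q^{\ok}\,\diam(\cU)+\ve+\frac{s\,c_d}{1-q}\,.
\]
This is the second claim, because $q^{\ok}\le e^{-\lambda\tau\ok}\le\ve/\diam(\cU)$ and $s/(1-q)=\sigma/(\lambda\sqrt\tau)$.
\end{proof}

\begin{remark}\label{r:compare}
Theorem \ref{t:main} covers every choice of parameters allowed in \cite[Theorem 4.2]{borghi2023}. The condition on $\ok$ and the defining property \eqref{eq:mass} of $\delta_{R_\ve}$ are the same. The radius there satisfies \eqref{eq:R} with $|\eta^1|+|\eta^2|$ in place of $|p_n|$, where $\eta^1,\eta^2$ are the Lagrange multipliers of the upper and lower constraints in \eqref{eq:mpc}. Since $p_n=\eta^2-\eta^1$, it also satisfies \eqref{eq:R}. The threshold there is
\[
\alpha_0=\frac{16}{\ve^2\lmin}\log\Big(\frac{2}{\ve\,\delta_{R_\ve}}\Big(\diam(\cU)+\ve+\frac{\sigma}{\lambda\sqrt\tau}\Big)\Big)
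>\frac{16}{\ve^2\lmin}\log\frac{1}{\delta_{R_\ve}}=14\,\alpha_* .
\]
The conclusion stated there is \eqref{eq:main} with $1$ in place of $c_d$; see Section \ref{sec:noise}.
\end{remark}

\begin{remark}
With a different threshold, the first estimate in \eqref{eq:main} holds for any $\cX$ and any $f_{(0,0)}\in\mathcal P(\cU)$. Let $r^2:=\ve^2\lmin/(8\lmax)$ and take $z\in B_r(0)$ with $z_i(p_n)_i\le0$ for all $i$. By optimality, the $i$-th coordinate of $\us$ is at its lower bound if $(p_n)_i>0$, and at its upper bound if $(p_n)_i<0$. In both cases $u:=\proj_\cU(\us+z)$ has the same $i$-th coordinate as $\us$. The linear term in \eqref{eq:taylor} thus vanishes, and $g_n(u)\le\lmax r^2=\lmin\ve^2/8$. These $z$ fill at least one orthant of $B_r(0)$, so the density bound used in \eqref{eq:rho} gives $f_{(n,\ok)}(\{g_n\le\lmin\ve^2/8\})\ge2^{-d}\rho_r$. By Proposition \ref{prop:jensen}, it suffices to replace $\delta_{R_\ve}$ by $2^{-d}\rho_r$ in $\alpha_*$.
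\end{remark}

\section{Dependence of the noise term on the dimension}
\label{sec:noise}

The factor $c_d=\E|\theta|$ appears in the proof of \cite[Lemma 4.3]{borghi2023}, but not in its conclusion or in the statements derived from it. This is harmless for $d=1$, where $c_1<1$. In general, $c_d$ cannot be replaced by a constant independent of $d$.

\begin{proposition}\label{prop:example}
Let $\cU=[-1,1]^d$, $\cX=F_c\,\cU$, $\Phi_s\equiv0$ and $\xref\equiv0$, with arbitrary $F_c$ and $\nu>0$. Let $f_{(0,0)}$ be uniform on $\cU$, $\sigma=\tau=1$ and $\lambda=1/2$. Then
\[
\V^*_{(n)}[f_{(n,\ok)}]>0.15\sqrt d\qquad\text{for all }\alpha>0,\ \ok\ge1,\ n\in\N_0 .
\]
In particular, for $\ve=1/2$ and $d\ge400$, it exceeds $2\ve+\sigma/(\lambda\sqrt\tau)=3$.
\end{proposition}

\begin{proof}
Here $\us=0$ and $\oU_{(n,\ok)}=\proj_\cU(Y+\theta)$, with $\theta\sim\mathcal N(0,I_d)$ independent of $Y$. Whatever the value of $Y_i$, the event $|Y_i+\theta_i|\ge1$ has probability at least $\mathbb P(\theta_i\ge1)>0.15$. On this event the $i$-th coordinate of $\oU_{(n,\ok)}$ has modulus $1$. We conclude by taking expectations in $|u|\ge d^{-1/2}\sum_i|u_i|$ with $u=\oU_{(n,\ok)}$.
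\end{proof}

For small step sizes, the constant stated in \cite{borghi2023} is nevertheless valid. To see this, we run the last step of the proof with second moments.

\begin{proposition}\label{prop:second}
Under the hypotheses of Theorem \ref{t:main}, including \eqref{eq:param}, we have for all $n\in\N_0$
\[
\V^*_{(n)}[f_{(n,\ok)}]\le2\ve+\beta,\qquad \beta:=\sigma\sqrt{\frac{d}{\lambda(2-\lambda\tau)}}\,.
\]
In particular, if $(d+1)\lambda\tau\le2$, then \eqref{eq:main} holds with $1$ in place of $c_d$.
\end{proposition}

\begin{proof}
Set $W_k:=(\E|\oU_{(n,k)}-\us|^2)^{1/2}$ and $h_k:=q^k\diam(\cU)+\ve$, and note that $s^2d=(1-q^2)\beta^2$. The noise $\theta_{(n,k)}$ is centered and independent of $Y_{(n,k)}$. Hence \eqref{eq:proj}, \eqref{eq:allk} and Minkowski's inequality give
\[
W_{k+1}^2\le\E|Y_{(n,k)}-\us|^2+s^2d\le\big(qW_k+(1-q)\ve\big)^2+(1-q^2)\beta^2 .
\]
We have $W_0\le h_0+\beta$, and $W_k\le h_k+\beta$ implies
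\[
W_{k+1}^2\le(h_{k+1}+q\beta)^2+(1-q^2)\beta^2\le(h_{k+1}+\beta)^2 .
\]
Thus $\V^*_{(n)}[f_{(n,\ok)}]\le W_{\ok}\le h_{\ok}+\beta\le2\ve+\beta$. Finally, $\beta\le\sigma/(\lambda\sqrt\tau)$ is equivalent to $(d+1)\lambda\tau\le2$.
\end{proof}

\section{Conclusion}

For one-step MPC with additive linear control, the uniform accuracy of mean-field CBO follows from Jensen's inequality and a lower bound on the Gaussian density. The contraction of the agents plays no part in the accuracy of the control. It is needed only for their mean distance from the optimal control, whose bound necessarily depends on the dimension.

Proposition \ref{prop:jensen} uses the quadratic growth of $L_n$ away from its minimizer, but not its convexity. It may therefore also be useful for longer horizons and non-linear control, whenever such growth can be verified uniformly in $n$.

\end{document}
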